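\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}
\usepackage[margin=2.6cm]{geometry}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cod}{cod}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Aut}{Aut}
\newcommand{\Sk}{\mathrm{Sk}}
\newcommand{\Fl}{\mathrm{Fl}}
\newcommand{\CC}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\fB}{\mathfrak B}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Generic skew-symmetric matrix polynomials\\ with bounded rank in several variables}
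\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the set of $m\times m$ complex skew-symmetric matrix polynomials in $k\ge2$ variables with total degree at most $d$ and rank at most $2r$, where $d\ge1$, $m\ge5$ and $2\le 2r\le m-2$. In one variable this set is irreducible. We prove that it is reducible for $k\ge2$ and that, for each $m$ and all but finitely many pairs $(k,d)$, it has exactly one irreducible component of maximal dimension. If $2m\ge5r+3$, this component consists of the polynomials with a constant isotropic subspace of dimension $m-r$. Otherwise, it consists of those with $m-2r-1$ independent constant null vectors. This gives the exact codimension of the set for these pairs. For multiparameter pencils ($d=1$) we obtain the dimension for every $k\ge2$, and all components of maximal dimension unless $(m,r,k)=(6,2,2)$.
\end{abstract}

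\section{Introduction}

Skew-symmetric matrix polynomials in one variable have a particularly simple generic behavior under a rank constraint. Those of size $m\times m$, grade $d$ (that is, degree at most $d$) and rank at most $2r<m$ form the closure of a single complete eigenstructure. It has no eigenvalues, and its $m-2r$ minimal indices add up to $rd$ and differ by at most one. Dmytryshyn and Dopico proved this for odd $d$ \cite{DmDo18}, and De Ter\'an, Dmytryshyn and Dopico for even $d$ \cite{DDD}. These papers also find the codimension of the set, and their description has since been used to compute nearest polynomials of bounded rank \cite{DDH}. Here we ask the same two questions in $k\ge2$ variables: how large is the set, and what does its generic member look like? Table~\ref{tab1} summarizes the answers.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
 & {\bf Pencils ($d=1$)} & {\bf Polynomials ($d>1$)}\\ \hline
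{\bf One variable} & \cite{DmDo18} & odd $d$: \cite{DmDo18}; even $d$: \cite{DDD}\\ \hline
{\bf $k\ge2$ variables} & every $k$, $m\ge5$: & all but finitely many $(k,d)$ for\\
 & Theorem \ref{th:pencils} & each $m\ge5$: Theorem \ref{th:main}\\ \hline
\end{tabular}
\caption{Results on the dimension of the set of skew-symmetric matrix polynomials with bounded rank.}
\label{tab1}
\end{table}

In several variables there is no Kronecker or Smith form, and there is no list of closure relations to appeal to. The earlier work that we know concerns $d=1$, that is, linear spaces of matrices of bounded rank. Eisenbud and Harris \cite{EiHa88} studied the spaces explained by a constant block of zeros, called compression spaces, together with spaces that admit no such explanation. For skew-symmetric matrices, Meshulam \cite{Mesh89} found the largest dimension of a single space of bounded rank; see \cite{dSP16} for the extremal spaces. Chan and Ilten \cite{ChIl15} and Mokhtar \cite{Mokh23} studied the varieties that parametrize such spaces, for general and symmetric matrices respectively. They find all components for pencils and in some cases of very large spaces, and \cite{Mokh23} also settles connectedness in the skew-symmetric case. Manivel and Mezzetti \cite{MaMe05} classified the three-dimensional spaces of $6\times6$ skew-symmetric matrices of constant rank four. We know of no earlier dimension formula for arbitrary size and rank in two variables, even for $d=1$.

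Throughout the paper
\[
m\ge5,\qquad r\ge1,\qquad c:=m-2r\ge2 .
\]
(For $c\le1$ the rank condition is empty.) We put $V=\CC^m$ and regard the elements of the space $\Sk$ of $m\times m$ skew-symmetric matrices as bilinear forms on $V$. Let $\cX_{k,d}$ be the set of skew-symmetric matrix polynomials in $k$ variables with total degree at most $d\ge1$ and normal rank at most $2r$. Each of them has $N=\binom{d+k}{k}$ matrix coefficients. By a \emph{compression space} we mean one of the spaces
\begin{align*}
F_1(U)&=\{A\in\Sk: A(U,U)=0\}, & \dim U&=m-r,\\
F_2(U)&=\{A\in\Sk: A(U,V)=0\}, & \dim U&=c-1 .
\end{align*}
All their elements have rank at most $2r$. The dimension $u_i$ of $F_i(U)$ and the dimension $\kappa_i$ of the Grassmannian in which $U$ varies are
\[
u_1=rm-\tfrac{r(r+1)}2,\quad \kappa_1=r(m-r),\qquad u_2=r(2r+1),\quad \kappa_2=(2r+1)(c-1).
\]
Let $\cC_i\subseteq\cX_{k,d}$ consist of the polynomials whose coefficients all lie in one space $F_i(U)$. Put $u=\max\{u_1,u_2\}$ and $D_i=u_iN+\kappa_i$. Then
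\begin{equation}\label{eq:diff}
u_2-u_1=\tfrac r2(r+3-2c)=\tfrac r2(5r+3-2m),\quad
D_2-D_1=(N-2)(u_2-u_1)-(r-1)(c-1).
\end{equation}

For $k\ge2$, the sets $\cC_1$ and $\cC_2$ turn out to be distinct irreducible components of $\cX_{k,d}$, of dimensions $D_1$ and $D_2$. No irreducible family is therefore dense, and we use the word \emph{generic} for the general member of a component of maximal dimension. Our main result, Theorem \ref{th:main}, is that there is $N_0=N_0(m)$ such that, for $k\ge2$ and $N\ge N_0$,
\[
\dim\cX_{k,d}=\max\{D_1,D_2\},
\]
and the only component of this dimension is $\cC_1$ if $2m\ge5r+3$ and $\cC_2$ otherwise. In particular, in this range a generic singular skew-symmetric polynomial of even size $m\ge6$ has a constant null vector. In one variable, its null vectors have degree at least $\lfloor rd/2\rfloor$. The threshold $2m=5r+3$ is the one in \cite{Mesh89}, and it goes back to the Erd\H os--Gallai theorem on matchings \cite{ErGa59}.

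The proof degenerates a polynomial in two variables into a chain of pencils over $\CC(t)$, where the Kronecker form is available again. Section \ref{sec:pencils} bounds the dimension of any family of such pencils. Section \ref{sec:aux} shows that a large family of chains has most of its terms in a constant compression space, and studies first-order perturbations in such a space. Section \ref{sec:main} undoes the degeneration and passes to any number of variables. It also treats $d=1$ with no lower bound on $N$. Codimensions are computed in Section \ref{sec:codim}, and Section \ref{sec:concl} lists the cases that remain open.

\section{Skew-symmetric matrix pencils}\label{sec:pencils}

All constants depend only on $m$, unless we indicate otherwise. We say that a set has dimension at most $n$ if it is covered by countably many complex varieties of dimension at most $n$. For constructible sets this has its usual meaning. Every vector bundle on $\PP^1$ is a sum of line bundles. Hence a subbundle $\mathcal E$ of a trivial bundle satisfies
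\begin{equation}\label{eq:sub}
\deg\mathcal E\le0,\qquad h^0(\mathcal E(a))\le(a+1)\rank\mathcal E\quad(a\ge0),
\end{equation}
and both inequalities are strict unless $\mathcal E$ is a constant subspace.

\subsection{Preliminaries}

Let $\mathcal L_\eps$ be the Kronecker block of size $\eps\times(\eps+1)$, and let $\mathcal M_\eps=\left[\begin{smallmatrix}0&\mathcal L_\eps\\-\mathcal L_\eps^T&0\end{smallmatrix}\right]$.

\begin{theorem}{\rm\cite[Ch.~XII]{Gant59}, \cite{Thom91}}\label{th:kcf}
Over an algebraically closed field of characteristic zero, every skew-symmetric pencil is congruent to the direct sum of a regular pencil and blocks $\mathcal M_\eps$. Strictly equivalent skew-symmetric pencils are congruent.
\end{theorem}

Let $A+\lambda B$ be an $m\times m$ skew-symmetric pencil of rank $2r$ over a field containing $\CC$. Its \emph{type} is the list $\eps_1<\dots<\eps_l$ of its distinct right minimal indices, with their multiplicities $n_1,\dots,n_l$. Thus $\sum n_i=c$. Put
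\[
p_i=n_i(\eps_i+1),\quad q_i=n_i\eps_i,\quad \nu_i=\sum_{j>i}n_j,\quad s=\sum q_i,\quad p=\sum p_i=s+c,\quad \rho=r-s .
\]
The regular part has size $2\rho$. Let $X_i$ be the span of the coefficients of the polynomial null vectors of degree at most $\eps_i$, and let $Y_i=\{v:A(X_i,v)=B(X_i,v)=0\}$. By Theorem \ref{th:kcf}, these subspaces form a flag
\begin{equation}\label{eq:flag}
0=X_0\subseteq X_1\subseteq\dots\subseteq X_l\subseteq Y_l\subseteq\dots\subseteq Y_1\subseteq Y_0=V,
\end{equation}
which we call the \emph{Kronecker flag}. It is defined over the field of the pencil. The quotients $G_i=X_i/X_{i-1}$, $H_i=Y_{i-1}/Y_i$ and $R=Y_l/X_l$ have dimensions $p_i$, $q_i$ and $2\rho$.

Let $\Fl$ be the variety of all flags \eqref{eq:flag} with these dimensions. A skew-symmetric matrix is \emph{adapted} to a flag if it vanishes on $X_i\times Y_i$ for every $i$. An adapted pencil induces pencils $G_i\to H_i^*$ and a skew-symmetric pencil on $R$. We call it \emph{standard} if the pencil on $R$ is regular and each $G_i\to H_i^*$ is strictly equivalent to $\mathcal L_{\eps_i}^{\oplus n_i}$. By the Kronecker form, the last condition holds exactly when $G_i\to H_i^*$ has no nonzero null vector of degree less than $\eps_i$. So being standard is an open condition. Every pencil is standard for its Kronecker flag.

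\begin{lemma}\label{le:orbit}
Fix a type and a regular skew-symmetric pencil $\mathcal R$ on $\CC^{2\rho}$. Consider the triples formed by a flag in $\Fl$, a complex pencil that is standard for it, and an isomorphism $\varphi:R\to\CC^{2\rho}$ that takes the induced pencil to $\mathcal R$. These triples form a single $GL(V)$-orbit.
\end{lemma}

\begin{proof}
As a map $V\to V^*$, the pencil is block upper triangular with diagonal blocks
\[
\mathcal L_{\eps_1}^{\oplus n_1},\dots,\mathcal L_{\eps_l}^{\oplus n_l},\ \mathcal R,\ (\mathcal L_{\eps_l}^T)^{\oplus n_l},\dots,(\mathcal L_{\eps_1}^T)^{\oplus n_1},
\]
up to strict equivalence. For Kronecker modules in this order, $\mathrm{Ext}^1$ from a later block to an earlier one vanishes \cite[\S3.2]{Ring84}. Hence the pencil is strictly equivalent to the direct sum of these blocks, and the same holds for each leading submatrix of blocks. Comparing dimensions, we see that the given flag is the Kronecker flag. By Theorem \ref{th:kcf}, a congruence takes the pencil to $\mathcal R\oplus\bigoplus\mathcal M_{\eps_i}^{\oplus n_i}$. It matches the Kronecker flags and turns $\varphi$ into a self-congruence of $\mathcal R$. A further congruence, acting only on the summand $\mathcal R$, makes $\varphi$ the identity.
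\end{proof}

\subsection{Pencils with bounded rank that depend on a parameter}

For integers $a\ge b\ge0$, let $\cS_{a,b}$ be the set of pairs $(A(t),B(t))$ of skew-symmetric matrix polynomials of grades $a$ and $b$ such that
\[
\rank(A+\lambda B)=\rank B=2r .
\]
We view $A$ and $B$ as sections of $\Sk\otimes\cO(a)$ and $\Sk\otimes\cO(b)$ on $\PP^1$. The Kronecker flag of $A+\lambda B$ over $\CC(t)$ extends uniquely to a flag of subbundles of $V\otimes\cO$, and we keep the notation $X_i,Y_i,G_i,H_i,R$ for the bundles. The \emph{heights} of the pair are the integers $\Xi_i=-\deg X_i\ge0$.

\begin{theorem}\label{th:count}
Fix a type, heights $\Xi_1,\dots,\Xi_l$, and an integer
\[
\Lambda\ge\Lambda_0:=\max\{s+2c,\ 2\eps_l+3,\ 2\rho\}.
\]
Put $\sigma=a+b$, $\alpha_{l+1}=0$, and
\[
\alpha_i=\frac{\Lambda-n_i-2\nu_i}{\eps_i+1}-2,\qquad
\delta=(c+1)\rho+\sum_{i<j}n_in_j(\eps_j-\eps_i-1).
\]
Then $\alpha_1\ge\dots\ge\alpha_l\ge0$, and the pairs in $\cS_{a,b}$ with this type and these heights form a set of dimension at most
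\begin{equation}\label{eq:bound}
2u_1+\kappa_1-\delta+\sigma\Big(u_1+\frac{r(\Lambda-r-2c)-\rho}{2}\Big)-\sum_{i=1}^l(\alpha_i-\alpha_{i+1})\Xi_i .
\end{equation}
\end{theorem}

\begin{proof}
Put $w_i=\Lambda-n_i-2\nu_i$. Since $\Lambda\ge s+2c$, we have $w_i\ge p_i+\sum_{j>i}q_j$. For $i<l$ this gives $w_i\ge(\eps_i+1)(n_i+n_{i+1})$, so
\[
w_{i+1}=w_i+n_i+n_{i+1}\le w_i\,\frac{\eps_i+2}{\eps_i+1},
\]
and $\alpha_{i+1}\le\alpha_i$. The inequality $\alpha_l\ge0$ follows from $\Lambda\ge2\eps_l+3$ if $n_l=1$. If $n_l\ge2$, it follows from
\begin{equation}\label{eq:last}
s+2c\ge n_l(\eps_l+2)\ge n_l+2(\eps_l+1).
\end{equation}

Write $\xi_i=-\deg G_i$, $\eta_i=\deg H_i$, $\xi=\sum\xi_i$ and $\eta=\sum\eta_i$, so that $\deg R=\xi-\eta$. We may fix the $\eta_i$ and a bundle $R_0\cong R$, since there are countably many choices. Let $\cF\subseteq\Sk\otimes\cO$ be the bundle of adapted matrices, and let $T_\Fl$ be the pullback to $\PP^1$ of the tangent bundle of $\Fl$.

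\smallskip
\emph{Step 1: the dimension is at most $\chi(T_\Fl)+\chi(\cF(a))+\chi(\cF(b))$.}
We use the standard fact that a rational curve meeting an open orbit has unobstructed deformations; see \cite[Ch.~II]{Koll96}. Add to each pair an isomorphism $\varphi:R\to R_0$. This raises the dimension by $\dim\Aut R_0=h^0(\End R)$. The pair then induces an element
\[
(A_0,B_0)\in H^0(\wedge^2R_0^*(a))\oplus H^0(\wedge^2R_0^*(b)).
\]
Fix this element. The remaining data form a section of the smooth morphism $\mathcal P\to\PP^1$ whose fiber over $t$ consists of a flag, an isomorphism of its middle quotient with $R_0|_t$, and an adapted pair that induces $(A_0(t),B_0(t))$. Let $T$ be the pullback of the relative tangent bundle by this section. By Lemma \ref{le:orbit}, the map $\End(V)\otimes\cO\to T$ is surjective at a general point. Hence $H^1(T)=0$, and the tangent space $H^0(T)$ to the space of sections has dimension
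\[
\chi(T)=\chi(T_\Fl)+\chi(\End R)+\chi(\cF(a))+\chi(\cF(b))-\chi(\wedge^2R^*(a))-\chi(\wedge^2R^*(b)).
\]
Letting $(A_0,B_0)$ vary and subtracting $h^0(\End R)$, we obtain the claimed bound plus
\[
h^1(\wedge^2R^*(a))+h^1(\wedge^2R^*(b))-h^1(\End R).
\]
Since $\rank B=2r$, the map $B:R\to R^*(b)$ is generically an isomorphism. So $H^1(R^*\otimes R)$ maps onto $H^1(R^*\otimes R^*(b))$. Since $R$ is a sum of line bundles, $R^*\otimes R^*$ has two copies of $\wedge^2R^*$ as a direct summand. As $a\ge b$, the extra term is at most zero.

\smallskip
\emph{Step 2: the Euler characteristics.}
The bundle $(\Sk\otimes\cO)/\cF$ has a filtration with quotients $\wedge^2X_l^*$, $X_l^*\otimes R^*$ and $G_i^*\otimes H_j^*$ for $i<j$. The bundle $T_\Fl$ has one with quotients $\Hom(X_l,V/X_l)$, $\Hom(R,V/Y_l)$, and $\Hom(G_i,G_j)$, $\Hom(H_j,H_i)$ for $i<j$. Using $u_1=\binom m2-\binom{p+\rho}2$, we get
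\begin{align*}
\rank\cF&=u_1-p\rho+\tbinom\rho2-\sum_{i<j}p_iq_j,\\
\dim\Fl&=p(s+2\rho)+2\rho s+\sum_{i<j}(p_ip_j+q_iq_j),\\
-\deg\cF&=(p-1)\xi+2\rho\xi-p(\xi-\eta)+\sum_{i<j}(q_j\xi_i-p_i\eta_j),\\
\deg T_\Fl&=m\xi+2\rho\eta-s(\xi-\eta)+\sum_{i<j}(p_j\xi_i-p_i\xi_j+q_j\eta_i-q_i\eta_j).
\end{align*}
Since $p_ip_j+q_iq_j-2p_iq_j=n_in_j(\eps_i-\eps_j+1)$ and $\kappa_1=(s+\rho)(p+\rho)$, the first two lines give $\dim\Fl+2\rank\cF=2u_1+\kappa_1-\delta$. So the bound of Step 1 equals
\begin{equation}\label{eq:step2}
2u_1+\kappa_1-\delta+\sigma\rank\cF+\Delta,
\end{equation}
where
\[
\Delta=\deg T_\Fl+2\deg\cF=\sum_i\big[(2+p_i+2\nu_i-2\rho)\xi_i-(q_i+2n_i+2\nu_i-2\rho)\eta_i\big].
\]

\smallskip
\emph{Step 3: constraints on the degrees.}
The generic isomorphism $R\to R^*(b)$ gives
\begin{equation}\label{eq:c1}
\xi-\eta\le\rho b\le\rho\sigma/2 .
\end{equation}
Next, multiplication by $A+\lambda B$ on vector polynomials of degree less than $\eps_i$ in $\lambda$ is a generically injective map
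\[
\bigoplus_{h=0}^{\eps_i-1}G_i\big(h(b-a)\big)\longrightarrow\bigoplus_{h=0}^{\eps_i}H_i^*\big(a+h(b-a)\big).
\]
Both sides have rank $(\eps_i+1)q_i$. Comparing their degrees, we obtain
\begin{equation}\label{eq:c2}
\eta_i\le\frac{\eps_i}{\eps_i+1}\,\xi_i+\frac{q_i\sigma}2 ,
\end{equation}
which is trivial when $\eps_i=0$. By \eqref{eq:c1}, the number $(\Lambda-2\rho)(\rho\sigma/2-\xi+\eta)$ is nonnegative. We add it to $\Delta$ and then apply \eqref{eq:c2}, recalling that $w_i\ge p_i$:
\begin{align*}
\Delta&\le\frac\sigma2\rho(\Lambda-2\rho)+\sum_i\big[(2+q_i-w_i)\xi_i+(w_i-p_i)\eta_i\big]\\
&\le\frac\sigma2\Big(\rho(\Lambda-2\rho)+\sum_iq_i(w_i-p_i)\Big)-\sum_i\alpha_i\xi_i .
\end{align*}
Finally,
\[
\sum_iq_i(w_i-p_i)=s(\Lambda-s-2c)+2\sum_{i<j}p_iq_j,\qquad
\sum_i\alpha_i\xi_i=\sum_i(\alpha_i-\alpha_{i+1})\Xi_i .
\]
Substituting in \eqref{eq:step2} and using $r=s+\rho$ gives \eqref{eq:bound}.
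\end{proof}

By \eqref{eq:diff}, the coefficient of $\sigma$ in \eqref{eq:bound} is $u_1-\rho/2$ for $\Lambda=r+2c$, and $u_2-\rho/2$ for $\Lambda=2r+3$. We record the two cases in which the last term of \eqref{eq:bound} will be used.
\begin{itemize}
\item[(E1)] Let $\rho=0$ and $\Lambda=r+2c\ge\Lambda_0$. Then $X_l$ has rank $m-r$ and is isotropic for $A$ and $B$. By \eqref{eq:last}, we have $\alpha_l>0$ unless either $n_l=c=2$, or $n_l=1$ and $r+2c=2\eps_l+3$.
\item[(E2)] Let $\eps_l=r$ and $\Lambda=2r+3\ge r+2c$. Then the other minimal indices are zero, $X_1$ has rank $c-1$ and is annihilated by $A$ and $B$, and $\alpha_1-\alpha_2=2r-c$. This number is positive, because $2c\le r+3$ and $m\ge5$ force $r\ge2$.
\end{itemize}

A \emph{compression bundle} is a subbundle $F_i(\mathcal U)\subseteq\Sk\otimes\cO$, where $u_i=u$ and $\mathcal U\subseteq V\otimes\cO$ is a subbundle of the appropriate rank. Let $\fB_\gamma$ be the family of compression bundles with $\deg\mathcal U\ge-\gamma$. It is parametrized by finitely many varieties. A matrix polynomial in $t$ \emph{lies in} a bundle if its values lie in the fibers.

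\begin{corollary}\label{co:pairs}
Consider the pairs $(A(t),B(t))$ of grade $a$ with $\rank(A+\lambda B)\le2r$.
\begin{itemize}
\item[\rm(a)] They form a set of dimension at most $2ua+C$, for a constant $C\ge0$.
\item[\rm(b)] For each $M$ there is $\gamma$ such that, for all sufficiently large $a$, those that do not lie in a common member of $\fB_\gamma$ form a set of dimension less than $2ua-M$.
\end{itemize}
\end{corollary}

\begin{proof}
One of the substitutions $B\mapsto B+\mu A$, $\mu=0,\dots,m$, makes the rank of $B$ equal to that of the pencil. So Theorem \ref{th:count} applies, with $\sigma=2a$. Taking $\Lambda=\Lambda_*:=\max\{r+2c,2r+3\}$ makes the coefficient of $\sigma$ at most $u$. For pencils of smaller rank the same argument gives at most $u-1$, since $u$ increases strictly with $r$. This proves (a), and shows that smaller ranks may be ignored in (b).

If $\rho>0$ or $\Lambda_0<\Lambda_*$, the choice $\Lambda=\Lambda_0$ makes the coefficient of $\sigma$ at most $u-\frac12$, and these types may be ignored too. Let $\rho=0$ and $\Lambda=\Lambda_0=\Lambda_*$. If $\Lambda_0=2\eps_l+3$, then $\eps_l=r$ and $u=u_2$, and (E2) applies. Otherwise $\Lambda_0=r+2c>2\eps_l+3$ and $u=u_1$. Here $r+2c\ge2r+3$ and $m\ge5$ force $c\ge3$, so (E1) gives $\alpha_l>0$. In both cases the pair lies in a compression bundle, $F_2(X_1)$ or $F_1(X_l)$, and the corresponding height has a strictly negative coefficient in \eqref{eq:bound}. There are finitely many types, so (b) follows.
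\end{proof}

\section{Auxiliary results on skew-symmetric matrix polynomials}\label{sec:aux}

We identify polynomials of grade $d$ in $k$ variables with forms of degree $d$ on $\PP^k$, and denote the space of these forms by $\mathbb S_d$. The connected group $GL_{k+1}(\CC)$ acts on $\cX_{k,d}\subseteq\Sk\otimes\mathbb S_d$. Hence every irreducible component is an invariant closed cone.

\subsection{First-order perturbations in a compression space}

Fix a compression space $F=F_i(U)$. Let $\pi:\Sk\to E:=\Sk/F$ be the projection, and put $W=\Hom(U,V/U)$, so that $\dim W=\kappa_i$. For $S\in F$, the map $Z\mapsto\pi(Z^TS+SZ)$ on $\End(V)$ induces a map $\Psi_S:W\to E$. We say that $D\in E$ is \emph{null for} $S$ if its representatives vanish on $\ker S\times\ker S$. We use the same terms over fields that contain $\CC$.

\begin{lemma}\label{le:complex}
There are an open cone $F^\circ\subseteq F$ whose complement has codimension at least $3$, a space $W'$, and linear maps $\Theta_S:W'\to W$, polynomial and homogeneous of degree $g\ge1$ in $S$, with the following properties. Every $S\in F^\circ$ has rank $2r$, the sequence
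\[
0\longrightarrow W'\xrightarrow{\ \Theta_S\ }W\xrightarrow{\ \Psi_S\ }E
\]
is exact, and the image of $\Psi_S$ consists of the elements that are null for $S$.
\end{lemma}

\begin{proof}
Use a basis of $V$ that begins with a basis of $U$. For $i=1$ we have $S=\left[\begin{smallmatrix}0&-S_0^T\\S_0&*\end{smallmatrix}\right]$ with $S_0$ of size $r\times(r+c)$, and $\Psi_S(Z)=Z^TS_0-S_0^TZ\in\wedge^2U^*$. Define $F^\circ$ by $\rank S_0=r$; its complement has codimension $c+1$. Let $W'$ consist of the symmetric $r\times r$ matrices $w$, and put $\Theta_S(w)=wS_0$. On $F^\circ$ we have $\ker S=\ker S_0\subseteq U$, and the claims are immediate after reducing $S_0$ to $[\,I_r\ 0\,]$.

For $i=2$ we have $S=0\oplus S_0$ with $S_0$ of size $2r+1$. An element of $E$ is a pair of blocks $(D_{11},D_{21})$, and $\Psi_S(Z)=(0,S_0Z)$. Define $F^\circ$ by $\rank S_0=2r$; its complement has codimension $3$. On $F^\circ$, the vector $v$ of signed Pfaffians of order $2r$ of $S_0$ spans $\ker S_0$. Being null means that $D_{11}=0$ and $v^TD_{21}=0$. Let $W'$ consist of the row vectors $w$ of length $c-1$, and put $\Theta_S(w)=vw$.
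\end{proof}

The next lemma is the analogue of a result of Chan and Ilten for general matrices and $d=1$ \cite[\S4]{ChIl15}. Its proof shows what changes in several variables: line bundles on $\PP^k$ have no first cohomology when $k\ge2$.

\begin{lemma}\label{le:components}
For $k\ge2$ and $d\ge1$, the sets $\cC_1$ and $\cC_2$ are distinct irreducible components of $\cX_{k,d}$, of dimensions $D_1$ and $D_2$.
\end{lemma}

\begin{proof}
The set $\cC_i$ is the image, under a proper map, of a vector bundle of rank $u_iN$ over a Grassmannian of dimension $\kappa_i$. The fiber over $\mathcal M_r\oplus0_{c-1}$ is a single point: $U$ is the span of the null vectors if $i=1$, and the common kernel if $i=2$. Hence $\cC_i$ is closed and irreducible of dimension $D_i$.

For general $P\in F\otimes\mathbb S_d$, the set $\Omega=\{x\in\PP^k:P(x)\in F^\circ\}$ has a complement of codimension at least $3$. So line bundles have the same $H^0$ and $H^1$ on $\Omega$ as on $\PP^k$. If $D$ is tangent to $\cX_{k,d}$ at $P$, then $\pi D(x)$ is null for $P(x)$ for all $x\in\Omega$. By Lemma \ref{le:complex}, $\pi D$ is a section of the cokernel of $W'\otimes\cO_\Omega(-gd)\to W\otimes\cO_\Omega$, and therefore comes from $W$. The tangent space thus has dimension at most $u_iN+\kappa_i$, and $\cC_i$ is a component.

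The same argument, twisted by $\cO(-d)$, shows that no nonzero constant element of $E$ is null for all $P(x)$, $x\in\Omega$. For $i=2$ this means that the kernels of these matrices span $V$, so $P\notin\cC_1$.
\end{proof}

Let $L_a$ be the space of scalar polynomials $f_0(t)+\lambda f_1(t)$ with $\deg f_0\le a$ and $\deg f_1\le a-1$. In the following lemma, ``null'' refers to the field $\CC(t,\lambda)$.

\begin{lemma}\label{le:strips}
\begin{itemize}
\item[\rm(a)] Let $a\ge2$. For $S$ in a dense open subset of $F\otimes L_a$, every nonzero $D\in E\otimes L_a$ that is null for $S$ equals $\Psi_S(Z)$ for a constant $Z\in W$, and does not belong to $E\otimes L_{a-1}$.
\item[\rm(b)] Given $M$, let $a$ be sufficiently large. For $S\in F\otimes L_a$ outside a closed subset of codimension greater than $M$, the general value of $S$ lies in $F^\circ$, and no nonzero $D\in E[t]$ of degree at most $a$ is null for $S$.
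\end{itemize}
\end{lemma}

\begin{proof}
(a) The space $L_a$ is the space of sections of an ample, globally generated line bundle $\cO_\Sigma(1)$ on the blow-up $\Sigma$ of $\PP^2$ at a point. This surface is ruled over the $t$-line. Since $\dim\Sigma=2$, a general $S$ takes all its values in $F^\circ$. Then $D$ is a section of the cokernel of $W'\otimes\cO_\Sigma(-g)\to W\otimes\cO_\Sigma$. Kodaira vanishing gives $H^1(\cO_\Sigma(-g))=0$, so $D=\Psi_S(Z)$ with $Z\in W$. If $D\in E\otimes L_{a-1}$, then $D$ vanishes on the fiber $t=\infty$. On that fiber $Z$ is a section of $W'\otimes\cO(-g)$, so $Z=0$.

(b) Call $(A,B)\in F^2$ \emph{admissible} if all nontrivial linear combinations of $A$ and $B$ lie in $F^\circ$. The other pairs form a closed cone of codimension at least $2$. For an admissible pair, the null elements form a subbundle $\mathcal K\subseteq E\otimes\cO$ on the projective $\lambda$-line, with
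\[
0\to W'\otimes\cO(-g-1)\to W\otimes\cO(-1)\to\mathcal K\to0 .
\]
The connecting map identifies $H^0(\mathcal K)\subseteq E$ with $W'\otimes H^1(\cO(-g-1))=W'\otimes\CC^g$. Its inverse is an injective map $\Phi(A,B):W'\otimes\CC^g\to E$, regular and homogeneous of degree $g+1$ in the admissible pair. Because of the codimension, $\Phi$ extends to a polynomial map on $F^2$. Fix a maximal minor $\phi\not\equiv0$ of $\Phi$, and an integer $n$ with $n^2\deg\phi\le a$.

In the space of pairs $(A(t),B(t))$ of grade $a$ with coefficients in $F$, we discard two sets. The first consists of the pairs that are inadmissible at $n$ or more points of $\PP^1$. Values at $n$ points can be prescribed independently, so it has codimension at least $2n-n=n$. The second consists of the pairs for which $\phi(A(t),B(t))$ vanishes to order at least $n\deg\phi$ at some $t_0\in\PP^1$. For fixed $t_0$, say $t_0=0$, this condition defines a closed cone. If $\phi(v)\ne0$, the cone meets the $n$-dimensional space $\{f(t)v:\deg f<n\}$ only at zero. So the second set has codimension at least $n-1$.

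Let $S=A+\lambda B$ lie in neither set, and let $D\neq0$ of degree at most $a$ be null for $S$. Then $D=\Phi(A,B)f$ for a nonzero rational section $f$ of $W'\otimes\CC^g\otimes\cO(-ga)$. The section $f$ is regular at admissible points. By Cramer's rule, its poles at the fewer than $n$ other points have order less than $n\deg\phi$. This gives fewer than $a$ poles, whereas a nonzero rational section of $\cO(-ga)$ has at least $ga$, a contradiction. The space $F\otimes L_a$ has codimension $\dim F$ among all pairs of grade $a$, so it suffices to take $n=M+\dim F+2$.
\end{proof}

\subsection{Chains of pencils}

A \emph{chain} of grade $d$ is a sequence $Q=(Q_0(t),\dots,Q_d(t))$ of skew-symmetric matrix polynomials such that $Q_j$ has grade $d-j$ and
\[
\rank(Q_j+\lambda Q_{j+1})\le2r\qquad(0\le j<d).
\]

\begin{lemma}\label{le:chains}
There is a constant $K$ with the following property. Let $d$ be sufficiently large, let $J$ be the largest odd integer with $J\le3d/4$, and let $\cZ$ be an irreducible variety of chains of grade $d$ with $\dim\cZ\ge u\binom{d+2}2$. Then, for some compression space $F$ of dimension $u$, the set $\{(Q_0,\dots,Q_J):Q\in\cZ\}$ contains an irreducible locally closed subset of codimension at most $K$ in $\bigoplus_{j=0}^JF\otimes\CC[t]_{\le d-j}$.
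\end{lemma}

\begin{proof}
For $I\subseteq\{0,\dots,d\}$ put
\[
e(I)=\dim\{(Q_j)_{j\in I}:Q\in\cZ\}-u\sum_{j\in I}(d-j+1).
\]
Then $e(I\cup I')\le e(I)+e(I')$ for disjoint sets, and $e(\{j,j+1\})\le C$ by Corollary \ref{co:pairs}(a). A \emph{block} is an interval that starts at an even index and ends at an odd one.

\smallskip
\emph{Claim.} For every $M$ there is $a(M)$ such that the following holds. Let $I$ be a block with $d-\max I\ge a(M)$, and suppose that $e(I')\ge-M$ for all blocks $I'\subseteq I$. Then, for general $Q\in\cZ$, all $Q_j$ with $j\in I$ lie in one compression bundle $\cF$, and $e(I)\le C$. If $\cF$ is not constant for general $Q$, then $e(I)\le C-|I|+2$.

\smallskip
To prove the claim, first apply Corollary \ref{co:pairs}(b) to the blocks $\{j,j+1\}\subseteq I$. For general $Q$, each $Q_j$ with $j\in I$ lies in a member of $\fB_{\gamma_0}$, where $\gamma_0$ depends only on $M$. Put $\beta=\dim\fB_{\gamma_0}$. By \eqref{eq:sub} and subadditivity,
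\begin{equation}\label{eq:row}
-M-\beta\le e(\{j\})\le\beta\qquad(j\in I).
\end{equation}
If $j$ is odd and $j,j+1\in I$, then $\{j-1,\dots,j+2\}$ is a block, so $e(\{j,j+1\})\ge-M-2\beta$. By Corollary \ref{co:pairs}(b) again, any two consecutive terms indexed by $I$ lie in a common member of $\fB_\gamma$, where $\gamma$ depends only on $M$.

Two distinct compression bundles intersect in a subsheaf of rank at most $u-1$. So the polynomials of grade $d-j$ that lie in two members of $\fB_\gamma$ form a set of dimension at most $(u-1)(d-j+1)+2\dim\fB_\gamma$. If $a(M)$ is large, \eqref{eq:row} shows that a general $Q_j$ is not in this set. Hence all terms indexed by $I$ lie in the same $\cF\in\fB_\gamma$, and the first term determines $\cF$. Once the first two terms are fixed, each later term varies in $H^0(\cF(d-j))$. The claim now follows from \eqref{eq:sub}.

\smallskip
We next show that $e(I)\le C$ for every block $I$ with $d-\max I\ge a(C)$. Let $I$ be a shortest counterexample. Removing a block $I'$ from $I$ leaves at most two shorter blocks, so $e(I')\ge e(I)-2C>-C$. The claim with $M=C$ gives $e(I)\le C$, a contradiction.

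The last $a(C)+2$ terms of a chain have a bounded number of coefficients. Hence there is a constant $C'\ge0$ such that $e(I)\le C'$ whenever $I$ is a block, or an interval from an even index to $d$. Since $e(\{0,\dots,d\})\ge0$, every block satisfies $e(I)\ge-2C'$. For large $d$, the claim therefore applies to $I=\{0,\dots,J\}$ with $M=2C'$. Moreover $C-|I|+2<-2C'$, so $\cF$ is constant for general $Q$. The constant compression spaces form a family of dimension at most $\max\{\kappa_1,\kappa_2\}$. Passing to a fiber over this family proves the lemma with $K=2C'+\max\{\kappa_1,\kappa_2\}$.
\end{proof}

\subsection{Restrictions of invariant families}

The proof of the next lemma is the usual argument with a maximal destabilizing subobject, familiar from the theory of homogeneous vector bundles.

\begin{lemma}\label{le:density}
Let $\cY\subseteq\Sk\otimes\mathbb S_d$ be an irreducible variety that is invariant under $GL_{k+1}(\CC)$. For every linear surjection $\mathbb S_d\to\mathbb S'$, the image of $\cY$ in $\Sk\otimes\mathbb S'$ has dimension at least $(\dim\mathbb S'/N)\dim\cY$.
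\end{lemma}

\begin{proof}
For a subspace $L\subseteq\mathbb S_d^*$, let $h(L)$ be the dimension of the image of $\cY$ in $\Sk\otimes L^*$. This is the rank of the differentials of the functions in $\Sk^*\otimes L$ at the generic point of $\cY$. Hence $h(L+L')+h(L\cap L')\le h(L)+h(L')$. The function $f(L)=h(L)-(\dim L/N)\dim\cY$ satisfies the same inequality, so a sum of minimizers of $f$ is a minimizer. The largest minimizer is invariant. Since $\mathbb S_d^*$ is an irreducible representation, it is $0$ or $\mathbb S_d^*$. As $f$ vanishes on both, $f\ge0$.
\end{proof}

\section{Generic skew-symmetric matrix polynomials with bounded rank in several variables}\label{sec:main}

We begin with multiparameter pencils, for which Theorem \ref{th:count} is sharp enough by itself.

\begin{theorem}\label{th:pencils}
Let $m\ge5$, $2\le2r\le m-2$, $d=1$ and $k\ge2$. Then $\dim\cX_{k,1}=\max\{D_1,D_2\}$. Unless $(m,r,k)=(6,2,2)$, every component of this dimension is $\cC_1$ or $\cC_2$.
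\end{theorem}

\begin{proof}
Let $(A_0,\dots,A_k)$ be the coefficients of a general member of a component. By invariance under $GL_{k+1}(\CC)$, the matrix $A_k$ has the same rank as the whole pencil. Suppose first that this rank is $2r$. The injective linear map
\[
(A_0,\dots,A_k)\longmapsto(A_0+tA_1+\dots+t^{k-1}A_{k-1},\ A_k)
\]
sends a dense open subset of the component into $\cS_{k-1,0}$. We apply Theorem \ref{th:count} with $\sigma=N-2\ge1$ to each type and each choice of heights.

Suppose that $\Lambda_0\le r+2c$, and take $\Lambda=r+2c$. Then \eqref{eq:bound} is at most $D_1-\delta-\alpha_l\Xi_l$. It can reach $\max\{D_1,D_2\}$ only if $D_1\ge D_2$, $\delta=0$ and $\alpha_l\Xi_l=0$. In that case $\rho=0$ and the minimal indices differ by at most one. If $\alpha_l>0$, then $X_l$ is constant and the pencil lies in $\cC_1$. If $\alpha_l=0$, then (E1) gives $c=2$. Indeed, when $n_l=1$ we have $r=c(\eps_l-1)+1$, and $r+2c=2\eps_l+3$ becomes $(c-2)(\eps_l+1)=0$. Now $r\ge2$, and
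\[
D_2-D_1=(r-1)\big(\tfrac r2(N-2)-1\big)\le0
\]
forces $r=2$ and $N=3$. This is the excluded triple.

Suppose that $\Lambda_0>r+2c$. Take $\Lambda=\Lambda_0$ and write $\Lambda_0=2r+3-j$. Then $j\ge0$ and $r\ge2c-2+j$. By \eqref{eq:diff}, the bound \eqref{eq:bound} is at most
\begin{equation}\label{eq:case2}
D_2+(r-1)(c-1)-\delta-\frac{rj}2-\sum_i(\alpha_i-\alpha_{i+1})\Xi_i .
\end{equation}
If $\Lambda_0=2\rho$, then $j=2s+3$ and $\delta\ge(c+1)\rho$. Since $(c-1)r\le rs+(c+1)\rho$, the number \eqref{eq:case2} is less than $D_2$. Otherwise $\Lambda_0=2\eps_l+3$, and $n_l=1$ by \eqref{eq:last}. Put $h=r-\eps_l$. Then $j=2h$ and
\[
\delta\ge\sum_{i<l}n_i(\eps_l-\eps_i-1)\ge(c-1)(\eps_l-1)-h .
\]
So \eqref{eq:case2} is at most $D_2+h(c-r)-\sum_i(\alpha_i-\alpha_{i+1})\Xi_i$. If $h>0$, then $r\ge2c$ and this is less than $D_2$. If $h=0$, then (E2) shows that it is at most $D_2$, with equality only if $X_1$ is constant. The pencil then lies in $\cC_2$.

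Finally, a component whose general rank is $2r'$, with $0<r'<r$, has dimension at most $\max\{D_1,D_2\}$ computed for $r'$. This is strictly smaller, because the set $\cC_i$ for $r'$ is a proper closed subset of the one for $r$. Lemma \ref{le:components} completes the proof.
\end{proof}

The exception is real. For $(m,r,k)=(6,2,2)$, the set $\cX_{2,1}$ is defined by $10$ equations in a space of dimension $45$, so all its components have dimension $35=D_1=D_2$. It contains the direct sum of two general $3\times3$ skew-symmetric matrices of linear forms, which lies in neither $\cC_1$ nor $\cC_2$. Compare \cite{MaMe05}.

From now on, $\cC$ denotes the union of those $\cC_i$ for which $u_i=u$. We turn to two variables. The degeneration in the proof is a toric degeneration in the sense of \cite{Stur96}, which cuts the triangle of exponents into parallel strips.

\begin{theorem}\label{th:two}
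Let $m\ge5$ and $2\le2r\le m-2$. There is $d_0=d_0(m)$ such that, for $d\ge d_0$, every irreducible closed cone $\cY\subseteq\cX_{2,d}$ with $\dim\cY\ge uN$ is contained in $\cC$.
\end{theorem}

\begin{proof}
Suppose that $\cY\not\subseteq\cC$ and that $d$ is large.

\smallskip
\emph{Step 1: degeneration to chains.}
For $\tau\in\CC$ and skew-symmetric $Q_i(t)$ of grades $d-i$, put
\[
P=\sum_{i=0}^d\tau^{i(i-1)/2}\lambda^iQ_i(t),\qquad
P^{(j)}=\sum_{i=0}^d\tau^{(i-j)(i-j-1)/2}\lambda^iQ_i(t)\quad(0\le j<d).
\]
For $\tau\ne0$ we have $P^{(j)}(t,\lambda)=\tau^{j(j+1)/2}P(t,\tau^{-j}\lambda)$. For $\tau=0$ we have $P^{(j)}=\lambda^j(Q_j+\lambda Q_{j+1})$. Let $\widetilde\cY$ be the closure of $\{(\tau,Q):\tau\ne0,\ P\in\cY\}$. It is irreducible of dimension $\dim\cY+1$, it contains $(0,0)$, and $\rank P^{(j)}\le2r$ at all its points. Hence any component $\cZ$ of its fiber over $\tau=0$ is a variety of chains of dimension $\dim\cY$.

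Apply Lemma \ref{le:chains} to $\cZ$. Choose $\bar Q\in\cZ$ such that $(\bar Q_0,\dots,\bar Q_J)$ is a general point of the subset of codimension at most $K$ given there, and put
\[
S_j=\bar Q_j+\lambda\bar Q_{j+1}\in F\otimes L_{d-j}\qquad(0\le j<J).
\]
The projection of that subset to $F\otimes L_{d-j}$ has codimension at most $K$, and $d-j\ge d/4$. So every $S_j$ satisfies the conclusion of Lemma \ref{le:strips}(b). The $(J+1)/2$ even indices $j$ involve disjoint sets of coordinates, so the projection is dense for all but at most $K$ of them. Call these even indices \emph{good}. For good $j$, the polynomial $S_j$ also satisfies the conclusion of Lemma \ref{le:strips}(a). Let $j_0$ be the smallest good index.

\smallskip
\emph{Step 2: a normalized curve.}
The points with $\tau\ne0$ and $P\notin\cC$ form a dense open subset of $\widetilde\cY$. Take a curve through $(0,\bar Q)$ that meets this subset, and a formal parameter $z$ on one of its branches. We obtain $\tau=z^n$, with $n\ge1$, and power series $Q_i=\bar Q_i+O(z)$ such that $P$ has rank at most $2r$ and is not a point of $\cC$ over $\CC((z))$.

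Let $\Pi$ be a linear projection of $E\otimes L_{d-j_0}$ onto $\Psi_{S_{j_0}}(W)$. Consider the equation
\[
\Pi\,\pi\big((I+Z)^T(Q_{j_0}+\lambda Q_{j_0+1})(I+Z)\big)=0
\]
for an $m\times m$ matrix $Z$. It holds at $z=0$, $Z=0$, and there its derivative with respect to $Z$ is onto $\Psi_{S_{j_0}}(W)$. By the formal implicit function theorem, it has a solution $Z=O(z)$ that does not involve $t$ or $\lambda$. We apply this congruence to all $Q_i$, and may then assume that
\begin{equation}\label{eq:norm}
\Pi\,\pi(Q_{j_0}+\lambda Q_{j_0+1})=0 .
\end{equation}
The set $\cC$ is invariant under congruence, so $\pi P\ne0$.

\smallskip
\emph{Step 3: the leading terms of $\pi P$ are null.}
For $0\le j<J$ write $\pi P^{(j)}=z^v(\mathsf D_j+O(z))$, where $0\ne\mathsf D_j\in E[t,\lambda]$ and $v=v(j)>0$. Identify $E$ with a complement of $F$ in $\Sk$, and let $P'$ be the component of $P^{(j)}$ in $F$. Both $P'$ and $P^{(j)}$ have rank at most $2r$, and both reduce modulo $z$ to $\lambda^jS_j$, which has rank $2r$. So the kernel of each of them over $\CC(t,\lambda)[[z]]$ reduces onto $\ker S_j$. If $P'x=0$ and $P^{(j)}x'=0$, then $x^T(P^{(j)}-P')x'=0$. Dividing by $z^v$ and setting $z=0$ shows that $\mathsf D_j$ is null for $S_j$.

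\smallskip
\emph{Step 4: the Newton polygon of $\pi P$ is too long.}
Let $i_j^-$ and $i_j^+$ be the lowest and highest exponents of $\lambda$ in $\mathsf D_j$. If $v_i$ is the order in $z$ of the coefficient of $\lambda^i$ in $\pi P$, they are the smallest and largest minimizers of $i\mapsto v_i-nji$. Therefore $i_j^+\le i_{j+1}^-$, and
\begin{equation}\label{eq:width}
\sum_{j=0}^{J-1}(i_j^+-i_j^-)\le d .
\end{equation}
The coefficient of $\lambda^i$ in $\mathsf D_j$ has degree at most $d-i$ in $t$. If $i_j^-\ge j$, Lemma \ref{le:strips}(b) shows that $\mathsf D_j$ involves at least two powers of $\lambda$. By induction, $i_j^-\ge j$ and $i_j^+-i_j^-\ge1$ for all $j<J$.

Suppose that $i_{j_0}^+=j_0+1$. Then $\lambda^{-j_0}\mathsf D_{j_0}$ belongs to $E\otimes L_{d-j_0}$, and it is the coefficient of $z^{v(j_0)}$ in $\pi(Q_{j_0}+\lambda Q_{j_0+1})$. It lies in the kernel of $\Pi$ by \eqref{eq:norm}, and in the image of $\Pi$ by Lemma \ref{le:strips}(a). This is impossible, since it is nonzero. Hence $i_{j_0}^+\ge j_0+2$, and so $i_j^-\ge j+1$ for all $j>j_0$.

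Now let $j>j_0$ be good. If $i_j^+-i_j^-=1$, then $\lambda^{-i_j^-}\mathsf D_j$ is a nonzero element of $E\otimes L_{d-j-1}$ that is null for $S_j$, contrary to Lemma \ref{le:strips}(a). So $i_j^+-i_j^-\ge2$ for at least $(J+1)/2-K-1$ indices, and \eqref{eq:width} gives
\[
J+\frac{J+1}2-K-1\le d .
\]
Since $J\ge3d/4-2$, this fails for large $d$.
\end{proof}

Let $F'\subseteq\Sk$ be a linear space of matrices of rank at most $2r$. Applying Theorem \ref{th:two} to $\cY=F'\otimes\mathbb S_d$, with $d$ large, recovers the following known fact \cite{Mesh89,dSP16}:
\begin{equation}\label{eq:linear}
\text{if $\dim F'\ge u$, then $F'$ is a compression space of dimension $u$.}
\end{equation}
For small grade and many variables we also need a theorem of Ananyan and Hochster.

\begin{theorem}{\rm\cite{AnHo20}}\label{th:AH}
Given $n$ and $d$, there is $b(n,d)$ such that any $n$ complex forms of degree $d$, in any number of variables, lie in a subalgebra generated by a regular sequence of at most $b(n,d)$ forms of degrees between $1$ and $d$. In particular, the generators are algebraically independent.
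\end{theorem}

We can now prove the main result.

\begin{theorem}\label{th:main}
For every $m\ge5$ there is $N_0$ with the following property. Let $2\le2r\le m-2$, $k\ge2$, $d\ge1$ and $N=\binom{d+k}k\ge N_0$. Then every irreducible component of $\cX_{k,d}$ other than $\cC_1$ and $\cC_2$ has dimension less than $uN$. Moreover, $\cX_{k,d}$ has exactly one component of maximal dimension, namely
\begin{itemize}
\item[\rm(a)] $\cC_1$, of dimension $\big(rm-\frac{r(r+1)}2\big)N+r(m-r)$, if $2m\ge5r+3$;
\item[\rm(b)] $\cC_2$, of dimension $r(2r+1)N+(2r+1)(m-2r-1)$, if $2m<5r+3$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\cY$ be a component with $\dim\cY\ge uN$. We show that $\cY\subseteq\cC$ for all but finitely many $(k,d)$.

First let $d\ge d_0$, with $k\ge2$ arbitrary. Fix a line $\ell\subset\PP^k$. By Lemma \ref{le:density}, the restrictions to $\ell$ of the members of $\cY$ form a set of dimension at least $u(d+1)$. The polynomials on $\ell$ whose values span a space of dimension less than $u$ form a set of dimension at most $(u-1)(d+1)$ plus a constant. After enlarging $d_0$, we conclude that the values on $\ell$ of a general $P\in\cY$ span a space $F$ with $\dim F\ge u$.

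Take any plane that contains $\ell$. By Lemma \ref{le:density}, the closure of the restriction of $\cY$ to this plane satisfies the hypotheses of Theorem \ref{th:two}. So the values of $P$ on the plane lie in a compression space of dimension $u$, which must be $F$. These planes cover $\PP^k$. Hence all values of $P$ lie in $F$, and $\cY\subseteq\cC$.

Now fix $d<d_0$, and let $P\in\cX_{k,d}$. Put $b=b(\binom m2,d)$. By Theorem \ref{th:AH},
\[
P=\sum_if_iA_i+P_0(g_1,\dots,g_n),\qquad n\le b .
\]
Here $A_i\in\Sk$, the forms $f_i$ have degree $d$, the forms $g_j$ have smaller degree, and all these forms together are algebraically independent. The skew-symmetric matrix polynomial $P_0$ has degree at most $d$. Let $F'$ be the span of the $A_i$. By algebraic independence, $A+P_0(w)$ has rank at most $2r$ for all $A\in F'$ and $w\in\CC^n$. By scaling and closure, the same bound holds on the linear space $F'+\CC P_0(w)$.

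If $\dim F'\ge u$, then \eqref{eq:linear} shows that $F'$ is a compression space of dimension $u$ containing every $P_0(w)$, so $P\in\cC$. Otherwise $\sum f_iA_i$ can be written with $u-1$ terms. Counting parameters, we find that $\cX_{k,d}\setminus\cC$ has dimension at most
\[
(u-1)N+b\binom{d-1+k}k+C_d=\Big(u-1+\frac{bd}{d+k}\Big)N+C_d,
\]
where $C_d$ does not depend on $k$. For large $k$ this is less than $uN$, so $\cY\subseteq\cC$.

Only finitely many pairs $(k,d)$ are left, and we choose $N_0$ to exclude them. This proves the first assertion. It remains to compare $D_1$ and $D_2$, the larger of which exceeds $uN$. By \eqref{eq:diff}, we have $D_1>D_2$ if $2m>5r+3$. The same holds if $2m=5r+3$, because then $r\ge2$. If $2m<5r+3$, then $D_2>D_1$ for large $N$. Lemma \ref{le:components} completes the proof.
\end{proof}

\begin{example}
Table {\rm\ref{tab2}} lists the component of maximal dimension and its codimension in $\Sk\otimes\mathbb S_d$, for $k\ge2$ and $N\ge N_0(m)$.
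\end{example}

\begin{table}[ht]
\centering\small
\begin{tabular}{|r|c|c|c|c|}
\hline
 & $6\times6$ & $7\times7$ & $8\times8$ & $9\times9$\\ \hline
rank 2 & $\cC_1$, $10N-5$ & $\cC_1$, $15N-6$ & $\cC_1$, $21N-7$ & $\cC_1$, $28N-8$\\
rank 4 & $\cC_2$, $5N-5$ & $\cC_1$, $10N-10$ & $\cC_1$, $15N-12$ & $\cC_1$, $21N-14$\\
rank 6 & -- & -- & $\cC_2$, $7N-7$ & $\cC_1$, $15N-18$\\ \hline
\end{tabular}
\caption{Generic families and codimensions given by Theorem \ref{th:main}.}
\label{tab2}
\end{table}

\section{Codimension computations}\label{sec:codim}

The space $\Sk\otimes\mathbb S_d$ has dimension $\binom m2N$. Subtracting the dimensions in Theorems \ref{th:pencils} and \ref{th:main} gives the following result.

\begin{corollary}\label{co:codim}
Let $m\ge5$, $2\le2r\le m-2$ and $k\ge2$. If $d=1$ or $N\ge N_0(m)$, then
\[
\cod\cX_{k,d}=\min\Big\{\binom{m-r}2N-r(m-r),\ \ (m-2r-1)\Big(\frac{m+2r}2N-2r-1\Big)\Big\}.
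\]
In particular, under these assumptions on $k$ and $d$, the singular skew-symmetric matrix polynomials of even size $m\ge6$ have codimension $(m-1)(N-1)$.
\end{corollary}

In one variable, where $N=d+1$, the codimension found in \cite{DmDo18,DDD} is $(m-2r-1)(mN-2r)/2$. Thus each additional coefficient adds $rm$ to the dimension. In the range of Theorem \ref{th:main} it adds only
\[
u=rm-\min\Big\{\frac{r(r+1)}2,\ r(m-2r-1)\Big\}.
\]

The two cases of Theorem \ref{th:main} can also be compared by restricting the generic polynomial to a general line. In both cases the restriction has no eigenvalues. In case (a), its minimal indices are those of a general $r\times(m-r)$ polynomial of grade $d$, which differ by at most one \cite{DmDo17}. This is the generic eigenstructure of \cite{DmDo18,DDD}. In case (b), the minimal indices are $0,\dots,0,rd$, the most unbalanced list with that sum.

Finally, Theorem \ref{th:pencils} gives the dimension of the Fano scheme of $k$-planes on the projective variety of skew-symmetric matrices of rank at most $2r$. It is $\max\{D_1,D_2\}-(k+1)^2$, with $N=k+1\ge3$, provided that $k+1\le u_i$ for an index $i$ attaining the maximum. Indeed, this scheme is the quotient by $GL_{k+1}(\CC)$ of the set of pencils with linearly independent coefficients, and that open set then meets $\cC_i$.

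\section{Conclusions and future work}\label{sec:concl}

For each size $m\ge5$, we have determined the dimension and the generic member of the set of skew-symmetric matrix polynomials of bounded rank, for all but finitely many choices of the number of variables $k\ge2$ and the grade $d$. In these cases the rank deficiency of the generic polynomial comes from a block of zeros that a constant congruence reveals. For pencils, the dimension formula holds for every $k\ge2$.

We have not estimated $N_0(m)$, and we do not know whether the dimension formula holds for the finitely many remaining pairs with $d\ge2$. The size $m=4$ is not covered, because the coefficient $2r-c$ in (E2) vanishes there and the heights are no longer controlled. The degeneration to chains and Lemma \ref{le:density} do not use skew-symmetry. They may therefore apply to other structured classes once an analogue of Theorem \ref{th:count} is available.

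\end{document}
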